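\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\real}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sfT}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Ef}{E_{\rm f}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{A Short Proof of the Trajectory Bound for Decentralized Control Barrier Function Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of a theorem of Ajeyemi and Dall'Anese on frequency containment with inverters. The theorem bounds the distance between the trajectories of a stable linear power system model under a centralized safety filter and under a decentralized dynamic approximation. It assumes small enough filter gains and time constant, a compact operating region, Lipschitz inputs, and bounded estimation errors. When the quadratic program of the centralized filter is singular, the errors must also stay below half the width of its constraints. In that case the original proof relies on polyhedral value functions, Hoffman's error bound, and quadratic growth. We replace all three by one elementary lemma, proved by examining the signs of the difference between a perturbed equilibrium and the nearest unperturbed one. The hypotheses and the bound are unchanged, and the two constants of the singular case can now be chosen explicitly.
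\end{abstract}

\section{Introduction}

A sudden mismatch between generation and demand moves the frequency of a transmission system away from its nominal value, and droop control need not keep the excursion within given limits. A safety filter built from control barrier functions (CBFs)~\cite{ames} can enforce such limits, but it must solve a network-wide quadratic program (QP) at every instant. Ajeyemi and Dall'Anese~\cite{AD} replaced this QP by fast scalar dynamics that each inverter runs from its own measurements. Their main theoretical result~\cite[Prop.~6]{AD} bounds the distance between the state trajectories produced by the two filters.

This paper simplifies the proof of that result. The difficulty lies in the case where the matrix of the QP is singular, as happens whenever inverter buses outnumber generator buses. The equilibria of the dynamic filter then form a moving set. One must show that this set is Lipschitz in the data, and that the distance to it is controlled by the filter's vector field. The proof in~\cite[Lem.~1]{AD} minimizes the dual objective over affine fibers and uses the polyhedrality of the resulting value function. It then applies Hoffman's theorem~\cite{hoffman}, derives quadratic growth, and converts growth into a residual bound.

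We obtain both properties from one observation. Let $u$ be an equilibrium for slightly perturbed data, and let $s$ be the nearest equilibrium for the original data. No nonzero null vector of the matrix can point from $s$ toward $u$ in each coordinate that it changes, because it would lead to a nearer equilibrium. The matrix is therefore uniformly positive along $u-s$, and the usual estimate for a positive definite matrix applies.

\emph{Connections to the literature}.
After a rescaling, the filter is a continuous-time version of iterative soft thresholding~\cite{ddd}, and its equilibria solve a Lasso problem. Thresholding dynamics with time-varying inputs were studied in~\cite{balavoine}. Lipschitz continuity of the Lasso solution set was proved in~\cite{meng}, for data matrices of full row rank, through a polyhedral decomposition of its graph. Local residual bounds for fixed data go back to~\cite{robinson,luotseng}. None of these results is invoked here.

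The ingredients of our lemma have classical antecedents. Exchanging a sign-compatible vector between two solutions is the method behind the proximity theorems of~\cite{cook,hochbaum}. The use of finitely many polyhedral pieces to obtain a positive gap is as in~\cite{robinson}. The link between quadratic forms on an orthant and eigenvalues of principal submatrices appears in~\cite{seeger}. Differentiating the distance to a moving set is standard; see~\cite{AD} and~\cite[Thm.~4.6]{saoud}. The closing Gr\"onwall argument, with its activation time, follows~\cite{dall,AD}.

\emph{Contributions}. The paper makes two contributions.

\noindent\emph{(c1)} We prove one perturbation estimate for the equilibria of the filter (Lemma~\ref{lem:key}). The Lipschitz property and the residual bound on bounded sets follow from it by two substitutions.

\noindent\emph{(c2)} We deduce~\cite[Prop.~6]{AD} under its original hypotheses, treating the definite and singular cases together and giving explicit constants (Theorem~\ref{thm:main}). The proof uses only elementary convexity, linear algebra, and Gr\"onwall's inequality.

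Section~\ref{sec:model} recalls the model and the two filters, and Section~\ref{sec:soft} rewrites the dynamic filter. Section~\ref{sec:analysis} states the results, and Section~\ref{sec:conclusion} offers closing comments. The Appendix contains all proofs.

\section{Preliminaries and Problem Formulation}
\label{sec:model}

\emph{Notation:} The Euclidean norm and its induced matrix norm are written $\|\cdot\|$. The associated point-to-set and Hausdorff distances are $\dist$ and $d_H$. We write $\one$ for a vector of ones, $Q^\dagger$ for the pseudoinverse of $Q$, and $[t]_+:=\max\{t,0\}$.

\emph{Convex analysis:} Given $\rho\in\real^m$ with positive entries, let
\[
 \phi(u):=\sum_{i}\rho_i|u_i|=\max_{p\in[-\rho,\rho]}p^\top u .
\]
The subdifferential $\partial\phi(u)$ is the face of the box $[-\rho,\rho]$ on which this maximum is attained. In particular, $\partial\phi$ is monotone: $(p-p')^\top(u-u')\geq0$ for $p\in\partial\phi(u)$ and $p'\in\partial\phi(u')$. The soft-thresholding map
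$\soft(v)_i:=[v_i-\rho_i]_+-[-v_i-\rho_i]_+$
is $1$-Lipschitz, and one checks coordinatewise that
\begin{equation}
 u=\soft(v)\iff v-u\in\partial\phi(u).
 \label{eq:soft}
\end{equation}

\subsection{Power System Model}

The reduced model of~\cite{AD} is
\begin{equation}
 \dot x=Ax+Bd+Gz,\qquad \omega=Cx .
 \label{eq:plant}
\end{equation}
Here $d$ collects loads and power references, while $z,\omega\in\real^m$ are the power corrections and frequency deviations at the inverter buses. In block form, $C=[\,0\ \ \Phi\ \ 0\,]$ and $G^\top=[\,0\ \ \Phi M^{-1}\ \ 0\,]$, where $M\succ0$ is the diagonal inertia matrix and the frequency-divider matrix satisfies $\Phi\one=\one$.

Let $\Gamma:=CG=\Phi M^{-1}\Phi^\top\succeq0$. The identity $v^\top\Gamma v=\|M^{-1/2}\Phi^\top v\|^2$ gives $\ker\Gamma=\ker\Phi^\top$, and so
\begin{equation}
 \ker\Gamma=\ker G,\qquad \one\in\range C=\range\Gamma .
 \label{eq:structure}
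\end{equation}

\subsection{Ideal and Dynamic CBF Filters}

Fix frequency limits $\underline\omega<0<\overline\omega$ and a barrier gain $a>0$. Set $\Delta:=a(\overline\omega-\underline\omega)$ and
\[
 \beta(x,d):=\tfrac a2(\overline\omega+\underline\omega)\one-C(aI+A)x-CBd .
\]
The CBF conditions $a(\underline\omega-\omega_i)\leq\dot\omega_i\leq a(\overline\omega-\omega_i)$ confine $\Gamma z$ to the box with center $\beta$ and width $\Delta$. The ideal filter is any selection
\begin{equation}
 z^\star(x,d)\in\argmin_{v}
 \bigl\{\tfrac12v^\top\Gamma v:\|\Gamma v-\beta(x,d)\|_\infty\leq\tfrac\Delta2\bigr\},
 \label{eq:qp}
\end{equation}
and it produces the closed loop
\begin{equation}
 \dot x^\star=Ax^\star+Bd+Gz^\star(x^\star,d).
 \label{eq:ideal}
\end{equation}

The dynamic filter has gains $K=\diag(k_i)\succ0$ and time constant $\epsilon>0$. From local estimates $\hat\omega_i$ and $\widehat{\dot\omega}_i$, it computes
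\begin{equation}
\begin{aligned}
 \epsilon\dot z_i=-z_i
 &+\bigl[z_i+k_i\bigl(a(\underline\omega-\hat\omega_i)-\widehat{\dot\omega}_i\bigr)\bigr]_+\\
 &-\bigl[-z_i-k_i\bigl(a(\overline\omega-\hat\omega_i)-\widehat{\dot\omega}_i\bigr)\bigr]_+ .
\end{aligned}
\label{eq:filter}
\end{equation}
The combined estimation error is $\eta:=a(\hat\omega-Cx)+\widehat{\dot\omega}-C\dot x$. The problem is to bound $E_x(t):=\|x(t)-x^\star(t)\|$, where $(x,z)$ solves~\eqref{eq:plant} and~\eqref{eq:filter}.

\section{The Dynamic Filter as Soft Thresholding}
\label{sec:soft}

We absorb the gains by setting
\begin{gather*}
 \xi:=K^{-1/2}z,\qquad y:=K^{1/2}\beta(x,d),\qquad \tilde\eta:=K^{1/2}\eta,\\
 H:=K^{1/2}\Gamma K^{1/2},\qquad \rho_i:=\sqrt{k_i}\,\Delta/2 .
\end{gather*}
By~\eqref{eq:structure}, $y$ belongs to $\cR:=\range H=(\ker H)^\perp$. Let $L:=\|H\|$ and $q_K:=\|I-H\|$. The gain condition $L<2$ gives $q_K\leq1$, and the inequality is strict if $\Gamma\succ0$.

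Since $C\dot x=C(Ax+Bd)+\Gamma z$, the arguments of the two brackets in~\eqref{eq:filter} are
$\sqrt{k_i}\,\bigl(\pm(\xi-H\xi+y-\tilde\eta)_i-\rho_i\bigr)$.
The filter is therefore
\begin{equation}
 \epsilon\dot\xi=-\xi+\sfT_{y-\tilde\eta}(\xi),\qquad
 \sfT_y(\xi):=\soft(\xi-H\xi+y).
 \label{eq:scaled}
\end{equation}
For any $y\in\real^m$, the map $\sfT_y$ is $q_K$-Lipschitz. By~\eqref{eq:soft}, its fixed points form the set
\begin{equation}
\begin{aligned}
 \cS_y&:=\{s:\ y-Hs\in\partial\phi(s)\}\\
 &\phantom{:}=\argmin_s\bigl\{\tfrac12s^\top Hs-y^\top s+\phi(s)\bigr\}.
\end{aligned}
\label{eq:lasso}
\end{equation}
The next statement is the part of~\cite[Prop.~3]{AD} that we need. The Appendix verifies it directly.

\begin{proposition}[Equilibria and the ideal filter]
\label{prop:qp}
For $y\in\cR$, the set $\cS_y$ is nonempty, compact, and convex. If $y=K^{1/2}\beta(x,d)$ and $s\in\cS_y$, then $K^{1/2}s$ solves~\eqref{eq:qp}, and every optimizer satisfies $Gz^\star(x,d)=GK^{1/2}s$. \hfill$\Box$
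\end{proposition}

Along a solution, define
\[
 \Ef:=\dist(\xi,\cS_y),\qquad
 \tilde e_m:=\sfT_{y-\tilde\eta}(\xi)-\sfT_y(\xi),
\]
and note that $\|\tilde e_m\|\leq\|\tilde\eta\|$. The rescaling turns the weighted norms of~\cite{AD} into Euclidean ones. Thus $\Ef$ is exactly the filter error of~\cite{AD}, in both the definite and the singular case, and $\|\tilde e_m\|$ is the quantity written there as $\|e_m\|_P$.

\section{Analysis of the Dynamic Filter}
\label{sec:analysis}

\subsection{Regularity of the Equilibrium Set}

The analysis uses two constants:
\begin{itemize}
\item $\mu$ is the smallest positive number that is an eigenvalue of a principal submatrix of $H$.
\item $\sigma$ is the smallest distance between $\cR$ and a nonempty face of $[-\rho,\rho]$ disjoint from $\cR$, with $\sigma=\infty$ if there is no such face.
\end{itemize}
The first exists because $H\neq0$ by~\eqref{eq:structure}. The second is positive because the faces are compact and finite in number. Neither depends on $y$.

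\begin{lemma}[Perturbation of the equilibria]
\label{lem:key}
Let $y\in\cR$, and let $w\in\real^m$ satisfy $\dist(w,\cR)<\sigma$. Then every $u\in\cS_{y+w}$ satisfies $\dist(u,\cS_y)\leq\|w\|/\mu$. \hfill$\Box$
\end{lemma}

Taking $w$ to be a change in the data gives the first of the following bounds. Taking $w=(I-H)(\xi-\sfT_y(\xi))$ gives the second.

\begin{lemma}[Lipschitz and residual bounds]
\label{lem:reg}
With $\ell_S=1/\mu$,
\begin{equation}
 d_H(\cS_y,\cS_{y'})\leq\ell_S\|y-y'\|\qquad\text{for all }y,y'\in\cR .
 \label{eq:lip}
\end{equation}
If $L<2$, $y\in\cR$, and $\dist(\xi,\cS_y)\leq\overline E$, then
\begin{equation}
 \dist(\xi,\cS_y)\leq\kappa\,\|\xi-\sfT_y(\xi)\|
 \label{eq:res}
\end{equation}
with $\kappa=\max\{1+1/\mu,\ \overline E/\sigma\}$. \hfill$\Box$
\end{lemma}

To keep $\kappa$ independent of $\epsilon$ and of the time horizon, we also need an a priori bound on the filter state.

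\begin{lemma}[Boundedness]
\label{lem:bound}
Let $L<2$ and $0\leq\overline\eta<\Delta/2$. For a nonempty compact set $\mathcal Y\subset\cR$, put
\[
 r:=\frac{\max_{y\in\mathcal Y}\,y^\top H^\dagger y}
         {(2-L)(\Delta-2\overline\eta)\min_i\sqrt{k_i}} .
\]
Then $\|s\|\leq r$ for all $y\in\mathcal Y$ and $s\in\cS_y$. If $y(t)\in\mathcal Y$ and $\|\eta(t)\|_\infty\leq\overline\eta$ almost everywhere (a.e.), every absolutely continuous solution of~\eqref{eq:scaled} satisfies $\|\xi(t)\|\leq\max\{r,\|\xi(0)\|\}$ for $t\geq0$. \hfill$\Box$
\end{lemma}

\subsection{Distance From the Ideal Trajectory}

The hypotheses are those of~\cite[Prop.~6]{AD}.

\noindent\emph{(a1)} $L<2$, and $\|\e^{At}\|\leq M_A\e^{-\gamma_At}$ for $t\geq0$, with $M_A\geq1$ and $\gamma_A>0$.

\noindent\emph{(a2)} On $[0,T]$, the pair $(x,z)$ solves~\eqref{eq:plant} and~\eqref{eq:filter}, and $x^\star$ solves~\eqref{eq:ideal} with the same input $d$. These four functions are absolutely continuous. The states $x,x^\star$ stay in a compact set $\mathcal X$, and $d$ stays in a compact set $\mathcal D$.

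\noindent\emph{(a3)} The error $\eta$ is measurable and essentially bounded. Moreover, $\|\tilde e_m\|\leq\overline e_m$ and $\|\dot d\|\leq\overline\nu_d$ a.e.

\noindent\emph{(a4)} If $\Gamma$ is singular, then $\|\eta\|_\infty\leq\overline\eta<\Delta/2$ a.e.

Let $M_\star$ bound $\|Ax+Bd+Gz^\star(x,d)\|$ on $\mathcal X\times\mathcal D$, and set
\begin{align*}
 g&:=\|GK^{1/2}\|, & L_{\beta,x}&:=\|K^{1/2}C(aI+A)\|,\\
 L_{\beta,d}&:=\|K^{1/2}CB\|, & v_0&:=L_{\beta,x}M_\star+L_{\beta,d}\overline\nu_d .
\end{align*}
Let $\chi(t)=0$ if $Gz^\star(x(t),d(t))$ and $Gz^\star(x^\star(t),d(t))$ both vanish, and $\chi(t)=1$ otherwise. The activation time is $T_{\rm act}(t):=\int_0^t\chi(\tau)\,d\tau$.

Call a pair $\ell_S\geq0$, $\kappa>0$ \emph{admissible} if~\eqref{eq:lip} holds and~\eqref{eq:res} holds at $(\xi(t),y(t))$ for every $t\in[0,T]$. The constants used in~\cite{AD} are admissible, so the following statement contains the original one.

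\begin{theorem}[Trajectory bound]
\label{thm:main}
Assume (a1)--(a4). If $\Gamma\succ0$, let $\alpha:=1-q_K$ and $\ell:=1/(1-q_K)$. If $\Gamma$ is singular, let $\alpha:=1/(2\kappa^2)$ and $\ell:=\ell_S$ for any admissible pair. Put $\zeta:=M_Ag\ell L_{\beta,x}$. If $\epsilon\ell L_{\beta,x}g<\alpha$, then for all $t\in[0,T]$,
\begin{equation}
\begin{aligned}
 E_x(t)\leq{}&M_A\e^{-\gamma_At+\zeta T_{\rm act}(t)}E_x(0)\\
 &+\frac{M_Ag\,\e^{\zeta T_{\rm act}(t)}}{\alpha-\epsilon\ell L_{\beta,x}g}
 \left[\epsilon\Ef(0)+\frac{\epsilon\ell v_0+\overline e_m}{\gamma_A}\right].
\end{aligned}
\label{eq:main}
\end{equation}
In the singular case, one admissible pair is
\begin{equation}
 \ell_S=\frac1\mu,\qquad
 \kappa=\max\Bigl\{1+\frac1\mu,\ \frac{2r}{\sigma},\ \frac{2\|\xi(0)\|}{\sigma}\Bigr\},
 \label{eq:explicit}
\end{equation}
where $r$ is given by Lemma~\ref{lem:bound} for $\mathcal Y=K^{1/2}\beta(\mathcal X\times\mathcal D)$. \hfill$\Box$
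\end{theorem}

Three comments on these results follow.

\emph{(i) Uniformity in $\epsilon$.} The constants~\eqref{eq:explicit} involve neither $\epsilon$ nor $T$. Suppose that $T$, $z(0)$, and the sets and bounds in (a1)--(a4) stay fixed as $\epsilon\to0^+$. With exact measurements and $x(0)=x^\star(0)$, the bound~\eqref{eq:main} then gives $\sup_{[0,T]}E_x=O(\epsilon)$.

\emph{(ii) Filter error.} The two tracking bounds~\cite[Props.~4 and~5]{AD} are the integrated form of the single inequality~\eqref{eq:diff} in the Appendix.

\emph{(iii) The constants of Lemma~\ref{lem:key}.} In general, neither $\mu$ nor $\sigma$ can be increased. Take two inverters and one generator, with $H=\frac12\one\one^\top$ and $\rho=y=\one$. Then $\mu=1/2$, $\sigma=\sqrt2$, and $\cS_y=\{0\}$. For $w=(\tau,0)$ with $0<\tau<2$, the point $u=(2\tau,0)\in\cS_{y+w}$ attains equality in the lemma. At $\tau=2$ we have $\dist(w,\cR)=\sigma$, and $\cS_{y+w}$ contains the unbounded ray $\{(4+\theta,-\theta):\theta\geq0\}$.

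\section{Conclusion}
\label{sec:conclusion}

The trajectory bound of~\cite{AD} was proved under its original hypotheses without Hoffman's theorem, value functions, or quadratic growth. Comparing a perturbed equilibrium with the nearest unperturbed one avoids the null space of the QP matrix, which reduces the singular case to a strong monotonicity estimate. The constants $\mu$ and $\sigma$ are explicit, but their definitions range over exponentially many submatrices and faces. Estimating them from the network topology is left for future work.

\appendix

\subsection{Proof of Proposition~\ref{prop:qp}}

For $y\in\cR$, the function $\frac12s^\top Hs-y^\top s$ is bounded below. The convex objective in~\eqref{eq:lasso} is therefore coercive, which proves the first claim.

In the variable $u=K^{-1/2}v$, the QP minimizes $u^\top Hu$ subject to $y-Hu\in[-\rho,\rho]$. Any $s\in\cS_y$ is feasible, and every feasible $u$ satisfies $s^\top(y-Hu)\leq\phi(s)=s^\top(y-Hs)$. Thus $s^\top H(u-s)\geq0$, and
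\[
 u^\top Hu\geq s^\top Hs+(u-s)^\top H(u-s).
\]
Hence $s$ is optimal, and every optimal $u$ has $H(u-s)=0$. This means that $K^{1/2}(u-s)\in\ker\Gamma=\ker G$.

\subsection{Proof of Lemma~\ref{lem:key}}

Let $s$ be the point of $\cS_y$ nearest to $u$, and assume that $v:=u-s\neq0$. Consider the closed cone
\[
 \mathcal O:=\{(\theta_1v_1,\ldots,\theta_mv_m):\ \theta_1,\ldots,\theta_m\geq0\}.
\]

\emph{The cone meets $\ker H$ only at the origin.}
The face $\partial\phi(u)$ contains $y+w-Hu$, whose distance from $\cR$ is less than $\sigma$. By the definition of $\sigma$, this face contains a point $p\in\cR$.

Suppose that $h=(\theta_iv_i)_i$ is a nonzero vector in $\mathcal O\cap\ker H$, scaled so that all $\theta_i\leq1$. Since $p^\top h=0$,
\[
 \phi(u-h)\geq p^\top(u-h)=\phi(u).
\]
We also have $s_i+h_i=(1-\theta_i)s_i+\theta_iu_i$ and $u_i-h_i=\theta_is_i+(1-\theta_i)u_i$. The triangle inequality in each coordinate gives
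\[
 \phi(s+h)+\phi(u-h)\leq\phi(s)+\phi(u).
\]
Hence $\phi(s+h)\leq\phi(s)$. Because $Hh=0$ and $y^\top h=0$, the point $s+h$ is also a minimizer in~\eqref{eq:lasso}. It is strictly nearer to $u$ than $s$ is, a contradiction.

\emph{Strong monotonicity on the cone.}
Let $h$ minimize $h^\top Hh$ over the unit vectors of $\mathcal O$, and let $J$ be its support. All vectors supported on $J$ and close enough to $h$ lie in $\mathcal O$. So $h_J$ is a critical point of the Rayleigh quotient of the principal submatrix $H_{JJ}$, and $h^\top Hh$ is an eigenvalue of $H_{JJ}$. This eigenvalue is positive by the first step, hence at least $\mu$. As $v\in\mathcal O$,
\[
 \mu\|v\|^2\leq v^\top Hv\leq w^\top v\leq\|w\|\,\|v\| .
\]
The middle inequality is the monotonicity of $\partial\phi$, applied to $y+w-Hu\in\partial\phi(u)$ and $y-Hs\in\partial\phi(s)$. Dividing by $\mu\|v\|$ proves the lemma.

\subsection{Proof of Lemma~\ref{lem:reg}}

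For~\eqref{eq:lip}, apply Lemma~\ref{lem:key} with $w=y'-y\in\cR$, and then exchange $y$ and $y'$.

For~\eqref{eq:res}, let $u:=\sfT_y(\xi)$, $R:=\xi-u$, and $w:=(I-H)R$, so that $\|w\|\leq\|R\|$. By~\eqref{eq:soft}, $\partial\phi(u)$ contains $R-H\xi+y=y+w-Hu$. That is, $u\in\cS_{y+w}$. If $\|R\|<\sigma$, Lemma~\ref{lem:key} gives $\dist(\xi,\cS_y)\leq\|R\|+\|R\|/\mu$. Otherwise, $\dist(\xi,\cS_y)\leq\overline E\leq(\overline E/\sigma)\|R\|$.

\subsection{Proof of Lemma~\ref{lem:bound}}

Let $y\in\mathcal Y$ and $\|\eta\|_\infty\leq\overline\eta$. Put $\delta:=(\Delta-2\overline\eta)\min_i\sqrt{k_i}$, $v:=\xi-H\xi+y$, and $u:=\sfT_{y-\tilde\eta}(\xi)=\soft(v-\tilde\eta)$.

Whenever $u_i\neq0$, we have $|u_i|=|v_i-\tilde\eta_i|-\rho_i\leq|v_i|-\delta/2$. So $u_i^2+\delta|u_i|\leq v_i^2$ for all $i$. Write $c:=H^\dagger y$ and $b:=\xi-c$, so that $v=\xi-Hb$. Summing over $i$, using $H^2\preceq LH$, and completing the square gives
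\begin{align*}
 \|u\|^2+\delta\|u\|&\leq\|\xi-Hb\|^2\\
 &\leq\|\xi\|^2-2c^\top Hb-(2-L)\,b^\top Hb\\
 &\leq\|\xi\|^2+\frac{c^\top Hc}{2-L}\leq\|\xi\|^2+\delta r .
\end{align*}
Thus $\|u\|\geq\|\xi\|$ is possible only if $\|\xi\|\leq r$. With $\eta=0$, this bounds the fixed points. Along~\eqref{eq:scaled}, it gives $\frac\epsilon2\frac{d}{dt}\|\xi\|^2=\xi^\top(u-\xi)<0$ at almost every time with $\|\xi\|>r$, which bounds the solution.

\subsection{Proof of Theorem~\ref{thm:main}}

In the singular case, Lemma~\ref{lem:bound} gives $\Ef\leq2\max\{r,\|\xi(0)\|\}$, so~\eqref{eq:explicit} is admissible by Lemma~\ref{lem:reg}. In the definite case, $\mu\geq\lambda_{\min}(H)\geq1-q_K$. Hence~\eqref{eq:lip} holds with the constant $\ell$ in both cases. By Proposition~\ref{prop:qp}, $Gz^\star$ is then Lipschitz, $\chi$ is measurable, and
\begin{subequations}
\label{eq:inputs}
\begin{align}
 \|Gz-Gz^\star(x,d)\|&\leq g\Ef, \label{eq:input-a}\\
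 \|Gz^\star(x,d)-Gz^\star(x^\star,d)\|&\leq g\ell L_{\beta,x}\,\chi E_x .
\end{align}
\end{subequations}

\emph{Filter error.}
At a time $t$, let $s$ be the point of $\cS_y$ nearest to $\xi$, and put $v:=\xi-s$ and $R:=\xi-\sfT_y(\xi)$. Then
\[
 \|v-R\|=\|\sfT_y(\xi)-\sfT_y(s)\|\leq q_K\|v\| .
\]
If $\Gamma\succ0$, the Cauchy--Schwarz inequality gives $v^\top R\geq(1-q_K)\|v\|^2$. If $\Gamma$ is singular, squaring and using~\eqref{eq:res} gives $2v^\top R\geq\|R\|^2\geq\|v\|^2/\kappa^2$. Either way, $v^\top R\geq\alpha\Ef^2$.

By~\eqref{eq:lip}, $\dist(\xi,\cS_y)$ is Lipschitz in $(\xi,y)$, so $\Ef$ is absolutely continuous. Also by~\eqref{eq:lip},
\[
 \Ef(t+\tau)\leq\|\xi(t+\tau)-s\|+\ell\,\|y(t+\tau)-y(t)\|,
\]
with equality at $\tau=0$. Where $\Ef(t)>0$, we take right derivatives at $\tau=0$ and use $\epsilon\dot\xi=-R+\tilde e_m$ to obtain
\begin{equation}
 \epsilon\dot E_{\rm f}\leq-\alpha\Ef+\|\tilde e_m\|+\epsilon\ell\|\dot y\|\qquad\text{a.e.}
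 \label{eq:diff}
\end{equation}
This also holds a.e.\ where $\Ef=0$, since a derivative vanishes at an interior minimum.

By~\eqref{eq:input-a}, $\|\dot x\|\leq M_\star+g\Ef$, and so $\|\dot y\|\leq v_0+L_{\beta,x}g\Ef$. With $\lambda:=\alpha/\epsilon-\ell L_{\beta,x}g>0$, integrating~\eqref{eq:diff} yields
\begin{equation}
 \Ef(t)\leq\e^{-\lambda t}\Ef(0)+E_\infty,\qquad
 E_\infty:=\frac{\epsilon\ell v_0+\overline e_m}{\epsilon\lambda}.
 \label{eq:ef}
\end{equation}

\emph{State error.}
Subtract~\eqref{eq:ideal} from~\eqref{eq:plant}. Variation of constants and~\eqref{eq:inputs} give $E_x\leq W$, where $W(0)=M_AE_x(0)$ and
\begin{align*}
 \dot W&=-\gamma_AW+\zeta\chi E_x+M_Ag\Ef\\
 &\leq(\zeta\chi-\gamma_A)W+M_Ag\Ef .
\end{align*}
By Gr\"onwall's inequality,
\begin{align*}
 E_x(t)\leq M_A\e^{\zeta T_{\rm act}(t)}\Bigl[&\e^{-\gamma_At}E_x(0)\\
 &+g\int_0^t\e^{-\gamma_A(t-\tau)}\Ef(\tau)\,d\tau\Bigr].
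\end{align*}
By~\eqref{eq:ef}, the integral is at most $\Ef(0)/\lambda+E_\infty/\gamma_A$. Since $\epsilon\lambda=\alpha-\epsilon\ell L_{\beta,x}g$, this is~\eqref{eq:main}.

\begin{thebibliography}{99}

\bibitem{ames}
A.~D. Ames, X.~Xu, J.~W. Grizzle, and P.~Tabuada, ``Control barrier function based quadratic programs for safety critical systems,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~8, pp.~3861--3876, 2017.

\bibitem{AD}
D.~Ajeyemi and E.~Dall'Anese, ``Decentralized control barrier function filters for frequency containment with inverters,'' arXiv:2611.34558, 2026.

\bibitem{hoffman}
A.~J. Hoffman, ``On approximate solutions of systems of linear inequalities,'' \emph{J. Res. Nat. Bur. Standards}, vol.~49, no.~4, pp.~263--265, 1952.

\bibitem{ddd}
I.~Daubechies, M.~Defrise, and C.~De~Mol, ``An iterative thresholding algorithm for linear inverse problems with a sparsity constraint,'' \emph{Comm. Pure Appl. Math.}, vol.~57, no.~11, pp.~1413--1457, 2004.

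\bibitem{balavoine}
A.~Balavoine, C.~J. Rozell, and J.~Romberg, ``Discrete and continuous-time soft-thresholding with dynamic inputs,'' arXiv:1405.1361, 2014.

\bibitem{meng}
K.~Meng, P.~Wu, and X.~Yang, ``Lipschitz continuity of solution multifunctions of extended $\ell_1$ regularization problems,'' arXiv:2406.16053, 2024.

\bibitem{robinson}
S.~M. Robinson, ``Some continuity properties of polyhedral multifunctions,'' \emph{Math. Program. Study}, vol.~14, pp.~206--214, 1981.

\bibitem{luotseng}
Z.-Q. Luo and P.~Tseng, ``Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem,'' \emph{SIAM J. Optim.}, vol.~2, no.~1, pp.~43--54, 1992.

\bibitem{cook}
W.~Cook, A.~M.~H. Gerards, A.~Schrijver, and \'E.~Tardos, ``Sensitivity theorems in integer linear programming,'' \emph{Math. Program.}, vol.~34, pp.~251--264, 1986.

\bibitem{hochbaum}
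D.~S. Hochbaum and J.~G. Shanthikumar, ``Convex separable optimization is not much harder than linear optimization,'' \emph{J. ACM}, vol.~37, no.~4, pp.~843--862, 1990.

\bibitem{seeger}
A.~Seeger, ``Eigenvalue analysis of equilibrium processes defined by linear complementarity conditions,'' \emph{Linear Algebra Appl.}, vol.~292, pp.~1--14, 1999.

\bibitem{saoud}
H.~Saoud, ``Equilibria in motion: Stability, tracking, and convergence,'' arXiv:2606.28422, 2026.

\bibitem{dall}
E.~Dall'Anese, ``Local safety filters for networked systems via two-time-scale design,'' arXiv:2603.03632, 2026.

\end{thebibliography}

\end{document}
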